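# The Price of Exchangeability in Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret of an online convex game is the largest regret that a stochastic process can force on a player who knows its law. We ask how much is lost if the process must be exchangeable, so that the adversary chooses the data but not their order. For the standard losses, only a constant factor is lost. We show that on every nontrivial finite alphabet the factor can be unbounded. Its largest value at horizon $T$ has order $\log\log T/\log\log\log T$ for two outcomes, and $\log T/\log\log T$ for any fixed number of outcomes above three. For three outcomes we determine it within a factor $\log\log T$. We also show that regret $T^\kappa$ against unknown i.i.d. data implies adversarial regret $O(T^\kappa\log^{1-\kappa}T)$. For each $0<\kappa<1/2$, a single game with four outcomes attains this bound.

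## 1 Introduction

Most lower bounds in online learning come from adversaries that make no use of time. For prediction with expert advice, fair coins suffice. For logarithmic loss, one draws a distribution from a smooth prior and then samples from it [9]. Such examples suggest that on a small alphabet the difficulty of an online problem is purely statistical.

Abernethy, Agarwal, Bartlett and Rakhlin [1] provide a language for testing this impression. They express the minimax regret as a supremum over joint laws, and they order adversaries by the dependence allowed to them. For quadratic loss, i.i.d. laws fall short by a factor $\log T$. The law that repairs this, taken from Takimoto and Warmuth [8], resembles Pólya's urn, which is exchangeable. Moreover, the regret is concave in the law, and the comparator ignores order. Can the adversary always be taken exchangeable, at the cost of a constant factor?

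On infinite alphabets it cannot. Bernasconi et al. [3] show that VC classes, including thresholds, are learnable in random order. For $d$ outcomes, the best general comparison we know is due to Frongillo, Luo, Mehta and Schneider [6]. They prove that the minimax regret is $O(d\log T)$ times the regret forced by a known i.i.d. law. For binary losses with polynomial rates they remove the logarithm under regularity conditions. In several other cases they obtain matching lower bounds from mixtures of i.i.d. laws. These results leave open whether mixtures always suffice.

In this paper we show that they do not, and we measure the shortfall. The mechanism is a limitation of exchangeable laws: they cannot keep a choice secret in early rounds and display it prominently in later ones.

> **The game.** For $t=1,\dots,T$, the player picks $f_t$ in a compact convex set $\mathcal F$, the adversary picks $z_t$ in a set $\mathcal Z$ of size $d$, and the player pays $\ell(z_t,f_t)$. The loss is continuous and convex in $f$. Regret is measured against the best fixed $f$.

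## 2 Exchangeable Adversaries

Let $\Phi(p)=\min_f\mathbb E_p\ell(Z,f)$. We work with $\Psi=-\Phi$, the support function of $S=\mathrm{co}[-\ell(\mathcal F)]\subset\mathbb R^d$. By Theorem 1 of [1], the minimax regret is
$$\mathscr R_T=\sup_{\mathbf p}\mathscr R_T(\mathbf p),\qquad \mathscr R_T(\mathbf p)=\mathbb E\Big[T\Psi(\hat P_T)-\sum_{t=1}^T\Psi(p_t)\Big].\tag{1}$$
Here $\mathbf p$ is a law on $\mathcal Z^T$, $p_t$ is the conditional law of $Z_t$ given the past, and $\hat P_t$ is the empirical distribution after $t$ rounds.

Restricting $\mathbf p$ to i.i.d. laws, to their mixtures, or to exchangeable laws gives
$$\mathscr R_T^{\rm i.i.d.}\le\mathscr R_T^{\rm mix}\le\mathscr R_T^{\rm exch}\le\mathscr R_T.$$
By minimax duality, the middle terms are the optimal expected regrets against an unknown i.i.d. source and against a randomly permuted sequence.

Let $\Gamma_d(T)$ be the least number such that $\mathscr R_T\le\Gamma_d(T)\mathscr R_T^{\rm exch}$ for all games with $d$ outcomes. Throughout, $T$ is large, and $c,C$ and implied constants are absolute unless stated otherwise.

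**Theorem 1.** *We have*
$$\Gamma_2(T)\asymp\frac{\log\log T}{\log\log\log T},\qquad \frac{\log T}{(\log\log T)^2}\lesssim\Gamma_3(T)\lesssim\frac{\log T}{\log\log T},$$
$$\frac{\log T}{\log\log T}\lesssim\Gamma_d(T)\lesssim\frac{d\log T}{\log\log T}\qquad(d\ge4).$$
*The same holds with $\mathscr R_T^{\rm mix}$ in place of $\mathscr R_T^{\rm exch}$.*

The extremal games in Theorem 1 depend on $T$. The game in the next result does not.

**Theorem 2.** *Fix $0<\kappa<1/2$. Every game with finitely many outcomes and $\mathscr R_T^{\rm mix}=O(T^\kappa)$ has $\mathscr R_T=O(T^\kappa\log^{1-\kappa}T)$. There is a game with four outcomes for which, with constants depending on $\kappa$,*
$$\mathscr R_T^{\rm mix}\asymp\mathscr R_T^{\rm exch}\asymp T^\kappa,\qquad\mathscr R_T\asymp T^\kappa\log^{1-\kappa}T.$$

The upper bounds are proved in Section 5, and the games are built in Section 7.

## 3 First Steps

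All these quantities depend only on $\Psi$. We may therefore let the player choose $y\in S$ and gain $y(z)$. Conversely, every convex Lipschitz function on the simplex defines such a game: take for $S$ the closed convex hull of a bounded family of tangent planes, one at each point.

Write $y_p$ for an optimal action against $p$, and put
$$D(p,y)=\Psi(p)-\langle y,p\rangle\ge0,\qquad G(p,q)=\frac{\Psi(p)+\Psi(q)}2-\Psi\Big(\frac{p+q}2\Big).$$
Then $D(p,y)+D(q,y)\ge2G(p,q)$ for every $y\in S$. We also write $h^2(p,q)=\sum_z(\sqrt p-\sqrt q)^2$ and $\chi^2(q,p)=\sum_z(q-p)^2/p$.

### 3.1 Regret for mixtures

**Lemma 3.** *There are functions $r_1,\dots,r_T\ge0$ on the simplex such that $\sum_tr_t(p)\le\mathscr R_T^{\rm mix}$ for all $p$, and*
$$r_t(p)+r_t(q)\ge G(p,q)/4\quad\text{whenever } t\,h^2(p,q)\le1.$$

*Proof.* For a strategy $(\hat y_t)$, let $r_t(p)=\mathbb E_pD(p,\hat y_t)$ under i.i.d. sampling. For any prior on $p$, the least average of $\sum_tr_t$ is $\mathbb E[T\Psi(p)-\sum_t\Psi(p_t)]$. By Jensen's inequality this is at most $\mathscr R_T^{\rm mix}$. Strategies form a compact convex set and the payoff is affine, so the minimax theorem gives one strategy satisfying the first claim.

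The second claim is Le Cam's two-point bound. The laws of the first $t-1$ observations under $p$ and $q$ have common mass at least $\frac12(1-h^2/2)^{2(t-1)}\ge\frac18$. ∎

### 3.2 Regret for exchangeable laws

Put $\tau_t=1/t-1/T$ and $\Sigma(\phi)=\sum_{t<T}\phi(\tau_t)/(t\tau_t)$.

**Lemma 4.** *Let $d\le4$. Suppose that for each $p$ there is a nonnegative concave $\phi_p$ on $[0,\infty)$ with*
$$\langle y_q-y_p,q-p\rangle\le\phi_p(\chi^2(q,p))\quad\text{for all }q\ll p.$$
*Then $\mathscr R_T^{\rm exch}\le2\max_{y\in S}\|y\|_\infty+6\sup_p\Sigma(\phi_p)$.*

*Proof.* The expected regret of any strategy bounds $\mathscr R_T(\mathbf p)$ from above. Play $y_{\hat P_t}$ in round $t+1$, and condition on $\hat P_T=p$. The data are then drawn without replacement, so $Z_{t+1}$ has conditional law $\hat P_t-(\hat P_t-p)/(t\tau_t)$. Since $\langle y_p-y_{\hat P_t},\hat P_t\rangle\le0$, this round costs at most
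$$\mathbb E\langle y_{\hat P_t}-y_p,\hat P_t-p\rangle/(t\tau_t).$$
Now $\mathbb E\chi^2(\hat P_t,p)\le(d-1)\frac{T}{T-1}\tau_t\le6\tau_t$. Apply Jensen's inequality and add the cost of the first round. ∎

Splitting the sum at $T/2$ gives the estimates we will need.

| $\phi(\tau)$ | bound on $\Sigma(\phi)$ |
|---|---|
| $\tau$ | $C\log T$ |
| $\tau^{1-\kappa}$, $0<\kappa<1/2$ | $CT^\kappa/\kappa$ |
| $\min(\tau,w\sqrt\tau)$ | $C\log(2+Tw^2)$ |
| $\tau/\log(e+T\tau)$ | $C\log\log T$ |

## 4 Properties of $\Phi$

Curvature that is visible at one scale can be exploited by a mixture at every finer scale. For strongly convex binary potentials this appears in [6, Appendix E.5]. The following form needs no regularity.

**Theorem 5.** *For all distributions $p,q$, integers $m\ge1$ and $0<\varepsilon\le1$,*
$$G(p,q)\le C\,\mathscr R_m^{\rm mix}\,\frac{h^2(p,q)+\varepsilon}{\log(1+m\varepsilon)}.$$

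*Proof.* Let $p^\theta=p+\theta(q-p)$, and let $\mu$ be the second derivative of $\theta\mapsto\Psi(p^\theta)$, as a measure. Then
$$G(p^a,p^b)=\frac12\int_a^b\min(\theta-a,b-\theta)\,d\mu(\theta).\tag{2}$$
Let $\vartheta(u)=\sin^2u$ on $[0,\pi/2]$, extended by constants, and put $P(u)=p^{\vartheta(u)}$. By Cauchy–Schwarz, the derivative of $\sqrt{p\cos^2u+q\sin^2u}$ is at most $|\sqrt p-\sqrt q|$ in absolute value. Hence $h(P(u),P(u+\delta))\le\delta h(p,q)$.

Suppose $\delta\le1$, $\theta=\sin^2w$ with $0<w<\pi/2$, and $w-u\in[\delta/3,2\delta/3]$. Then $\theta$ is at distance at least $c\delta\min(\theta,1-\theta)$ from both $\vartheta(u)$ and $\vartheta(u+\delta)$. For $w\le\pi/4$ this follows from $(\log\sin^2)'\ge c$ on $(0,\pi/4+1/3]$, and the other case is symmetric. By (2),
$$\int_{-1}^2G(P(u),P(u+\delta))\,du\ge c\delta^2G(p,q).$$
Put $\eta=h^2(p,q)+\varepsilon$, and apply Lemma 3 at horizon $m$, taking $\delta^2=1/(1+t\eta)$ in round $t$:
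$$4\mathscr R_m^{\rm mix}\ge\sum_{t\le m}\int_{-1}^3r_t(P(u))\,du\ge cG(p,q)\sum_{t\le m}\frac1{1+t\eta}\ge cG(p,q)\frac{\log(1+m\varepsilon)}{2\eta}.\qquad∎$$

A bound for two points extends to arbitrary mixtures. We defer the proof to the Appendix.

**Lemma 6.** *Suppose $G\le\gamma(h^2+\varepsilon)$ for all pairs. Then every random distribution $Q$ with mean $p$ satisfies*
$$\mathbb E\Psi(Q)-\Psi(p)\le C\gamma\big(\mathbb E\,\mathrm{KL}(Q\|p)+d\varepsilon\big).$$

## 5 Upper Bounds on $\mathscr R_T$

### 5.1 Any number of outcomes

We combine Theorem 5 with the information argument of Russo and Van Roy [7], applied to the dual game as in [4]. For a compact convex $S'\subset S$, write $\mathscr R_T[S']$ for the value of the game with action set $S'$.

**Theorem 7.** *Suppose every empirical distribution of $T$ points has an optimal action in one of $S_1,\dots,S_N\subset S$. For all $m\ge1$ and $0<\varepsilon\le1$,*
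$$\mathscr R_T\le\max_i\mathscr R_T[S_i]+C\,\mathscr R_m^{\rm mix}\,\frac{\log N+d\varepsilon T}{\log(1+m\varepsilon)}.$$

*Proof.* Fix $\mathbf p$. Let $(y_t^i)$ be a minimax strategy for $S_i$, and let $S_I$ contain an optimal action for $\hat P_T$. Let $Q_t$ be the law of $Z_t$ given the past and $I$. Then
$$\mathbb E\,T\Psi(\hat P_T)-\max_i\mathscr R_T[S_i]\le\sum_t\mathbb E\,y_t^I(Z_t)\le\sum_t\mathbb E\Psi(Q_t).$$
Given the past, $Q_t$ has mean $p_t$. The chain rule for mutual information gives $\sum_t\mathbb E\,\mathrm{KL}(Q_t\|p_t)\le\log N$. Now apply Theorem 5 and Lemma 6. ∎

Take at most $(T+1)^d$ singletons and $\varepsilon=(\log T)/T$.

**Corollary 8.** *For every $m\ge1$,*
$$\mathscr R_T\le\frac{Cd\log T}{\log(1+m(\log T)/T)}\,\mathscr R_m^{\rm mix}.$$

The choice $m=T$ gives the upper bounds of Theorem 1 for $d\ge3$. The choice $m=\lceil T/\log T\rceil$ gives the first claim of Theorem 2.

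### 5.2 Two outcomes

**Theorem 9.** *If $d=2$ and $\Lambda=\log\log T$, then $\mathscr R_T\le C(\Lambda/\log\Lambda)\,\mathscr R_T^{\rm mix}$.*

We will describe the best action by its digits in a large base $K$. Apart from a bounded number of bits per digit, each digit is either cheap to learn or already costly against i.i.d. data. The digits are learned by exponential weights on a tree, in the spirit of algorithmic chaining [5].

*Proof.* If $\mathscr R_T^{\rm mix}=0$, use Corollary 8. Otherwise rescale so that $\mathscr R_T^{\rm mix}=1$. Take $\mathcal Z=\{0,1\}$, identify $p$ with $p(1)$, and let $\mu=\Psi''$. Let $H$ be the convex conjugate of $\Psi$.

**Step 1: localization.** Treat each empirical frequency within $(\log T)/T$ of an endpoint by a single action. Cover the others by dyadic intervals $[\alpha/2,\alpha]$ and their mirror images, where $\alpha\le1/2$ and $n:=\alpha T\ge\log T$. There are $O(\log T)$ pieces. By Theorem 7 with $m=T$ and $\varepsilon=\Lambda/T$, it suffices to bound the value of the subgame generated by
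$$z\mapsto yz-H(y),\qquad y\in Y=[\Psi'(\alpha/2+),\Psi'(\alpha-)].$$
We may assume $|Y|>0$. Each $y\in Y$ is a subgradient of $\Psi$ at some $\theta(y)\in[\alpha/2,\alpha]$. The map $\theta$ is nondecreasing, $H'=\theta$ almost everywhere, and $\mu[\theta(y),\theta(y')]\ge y'-y$ for $y<y'$.

Compute (1) for this subgame by backward induction. As a function of the number of ones, the terminal value has increments in $Y$. Averaging and maximizing preserve this property. If the next increment is $y$, then $p_t=\theta(y)$ is optimal. The value of the subgame is therefore
$$\mathbb E\max_{y\in Y}\sum_t\big(y\xi_t-D_t(y)\big)\tag{3}$$
for a process with $p_t\in[\alpha/2,\alpha]$. Here $\xi_t=Z_t-p_t$, and $D_t(y)=\Psi(p_t)-yp_t+H(y)\ge0$.

**Step 2: curvature of $H$.** Suppose $\theta(y+s)-\theta(y)\le\alpha w$ with $0<w\le1/2$. Apply (2) and Theorem 5 to the points $\theta(y)-\alpha w$ and $\theta(y+s)+\alpha w$, with $\varepsilon=\alpha w^2$. For these points $G\ge s\alpha w/2$ and $h^2\le C\alpha w^2$, so
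$$s\le C_0w/\log(1+nw^2).$$
Taking $w=1/2$ shows that $|Y|\le C_0/(2\log(1+n/4))$. If $ns^2$ exceeds a large constant, then $w=s\log(ns^2)/(2C_0)$ lies in $[s,1/2]$ and violates the display. For such $s$, therefore,
$$\theta(y+s)-\theta(y)\ge c\alpha s\log(ns^2).\tag{4}$$

Let $j(y,y')$ be the midpoint Jensen gap of $H$. For $0\le u\le(y'-y)/2$, monotonicity of $\theta$ gives
$$j(y,y')\ge\tfrac u2\big(\theta(y'-u)-\theta(y+u)\big).\tag{5}$$
Set $K=\lceil\Lambda^{1/10}\rceil$, $s_k=K^{k+1}/\sqrt n$ and $\lambda_k=(k+1)\log K$. Taking $u=(y'-y)/4$ in (5) and using (4),
$$\alpha(y-y')^2\le Cj(y,y')/\lambda_k\quad\text{whenever }|y-y'|\ge s_k.\tag{6}$$

**Step 3: the tree.** Let $B\ge0$ be least with $s_B\ge K^{-5}/\log n$. Then $B\le\log T$ and $\sum_{k<B}s_k\lambda_k\le2K^{-5}$. For $k\le B$, cut $Y$ from its left end into cells of length $s_k$, the last possibly shorter. These partitions are nested, and there are $O(K^5)$ cells at level $B$.

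Call a level-$k$ cell *wide* if $\theta$ increases across it by more than $\Delta_k=\alpha s_kK^3\lambda_k$. Within each parent cell, a *cluster* is either a single wide cell or a maximal run of cells that are not wide. Number the cells and the clusters from left to right. The *checkpoints* are $B$ and those of $0,1,2,4,8,\dots$ that lie below $B$.

The leaves of our tree are the level-0 cells. The root branches according to the leaf's level-$B$ ancestor, together with the indices modulo 4 of its ancestors at all checkpoints. It has $e^{O(\Lambda)}$ children. Then, for $k=B-1,\dots,0$, the tree branches on:

1. the index modulo 4 of the level-$k$ ancestor, and the index modulo 5 of its cluster;
2. the cluster;
3. the level-$k$ ancestor itself.

Let $A$ be a large constant. The root has temperature $A/\lambda_0$. At level $k$, nodes of types 1 and 3 have temperature $A/\lambda_k$, and nodes of type 2 have temperature $A/(K\lambda_k)$. Write $a_\omega$ for the temperature of node $\omega$.

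**Step 4: prior weights.** Consider two children of a type-3 node at level $k$, and let $\theta,\theta'$ be values of $\theta(\cdot)$ on them. They lie in one run of cells that are not wide, so $|\theta-\theta'|\le K\Delta_k$. At least three full cells separate them. Using one for mass in (2) and its two neighbours for distance in (4),
$$G(\theta,\theta')\ge c\alpha s_k^2\lambda_k,\qquad h^2(\theta,\theta')\le C\alpha s_k^2K^8\lambda_k^2=:1/t_k.$$
Here $1\le t_k\le T$ and $t_{k+1}\le t_k/4$. With $r_t$ from Lemma 3, put $\rho_k=\sum_{t_k/2<t\le t_k}r_t$. Then
$$\sum_k\rho_k\le1,\qquad\rho_k(\theta)+\rho_k(\theta')\ge\frac{2c_1}{K^8\lambda_k}.$$

Associate with each leaf the value of $\theta$ at its left end. At most one child of our node contains a leaf with $\rho_k<c_1/(K^8\lambda_k)$. Give that child prior weight at least $1/2$, and give every child weight at least $1/(2K)$. At all other nodes use uniform weights.

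The *cost* of a leaf is the sum of $a_\omega\log(1/\text{weight})$ along its path. It is at most
$$\frac{C\Lambda}{\log K}+\sum_{k<B}\Big(\frac C{\lambda_k}+CK^8\log(2K)\,\rho_k\Big)\le\frac{C\Lambda}{\log K}+CK^9.\tag{7}$$

**Step 5: the potential.** On each leaf cell, run projected gradient ascent for the gains $yZ_t-H(y)$, with step $s_0/\sqrt n$. The squared gradients are at most $Z_t+\alpha$. By the standard bound [10], all these regrets are simultaneously at most
$$\frac{s_0\sqrt n}2+\frac{s_0}{2\sqrt n}\sum_t(Z_t+\alpha),$$
which has mean at most $2K$. In round $t$, let $X$ be the vector of points played at the leaves, and let $D=D_t(X)$. Each leaf keeps a score, initially zero, and the scores increase by $X\xi_t-D$.

Define $F$ to be the score at a leaf, and recursively
$$F_\omega=a_\omega\log\sum_{\omega'\text{ child of }\omega}\text{weight}(\omega')\,e^{F_{\omega'}/a_\omega}.$$
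The root value $F$ starts at zero and is at least every leaf's score minus its cost. Its gradient is a distribution $P$ on the leaves. Its second derivative in direction $v$ is
$$\mathcal Q_P(v)=\sum_\omega P(\omega)\,\mathrm{Var}_\omega(v)/a_\omega,$$
where $\mathrm{Var}_\omega(v)$ is the variance, over a random child of $\omega$, of the conditional mean of $v$. We claim that for every distribution $P$ on the leaves,
$$\alpha\mathcal Q_P(X)\le(C/A)\,\mathbb E_PD+K^3/T.\tag{8}$$

The conditional means of $X$ along a random path form a martingale. The expected increments of $H$ along this martingale are nonnegative, and they sum to $\mathbb E_PH(X)-H(\mathbb E_PX)\le\mathbb E_PD$. For independent copies $V,V'$ we have
$$\mathrm{Var}\,V=\tfrac12\mathbb E(V-V')^2,\qquad\mathbb Ej(V,V')\le\mathbb EH(V)-H(\mathbb EV).$$
It therefore suffices to compare squared distances with $j$.

- At the root, apply (6) with $k=0$. Pairs closer than $s_0$ contribute at most $\alpha s_0^2\lambda_0/A\le K^3/T$.
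- Two children of a type-2 node have at least four clusters between them. Among these is a wide cell with a full cell on each side. By (5), their means satisfy $j(y,y')\ge s_k\Delta_k/2$. Since $|y-y'|\le Ks_k$, we get $\alpha(y-y')^2/a_\omega\le2j(y,y')/A$.
- For consecutive checkpoints $e<e'$, merge the martingale steps at levels $e\le k<e'$ into one step. Variances add, and the merged nodes of types 1 and 3 have temperature at least $A/(2\lambda_e)$. The root has fixed the level-$e$ index modulo 4, so distinct outcomes of the merged step are at least $s_e$ apart. Apply (6) with $k=e$.

This proves (8).

Along any path, the sum of $(\text{oscillation of }X\text{ below }\omega)/a_\omega$ is at most
$$\eta:=\Big(|Y|\lambda_0+3K^2\sum_{k<B}s_k\lambda_k\Big)\Big/A=o(1).$$
Both $D$ and $X\xi_t-D$ are 1-Lipschitz functions of $X$. The variance of a nonnegative variable is at most its oscillation times its mean, so $\mathcal Q_P(D)\le\eta\,\mathbb E_PD$ for every $P$. Also, along one update each coordinate of the gradient grows by a factor at most $e^\eta\le2$. Apply these facts and (8) at the intermediate point in Taylor's theorem. With $P$ the gradient before the update, $F$ increases by at most
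$$\xi_t\mathbb E_PX-\mathbb E_PD+\frac{\xi_t^2}\alpha\Big(\frac{2C}A\mathbb E_PD+\frac{K^3}T\Big)+2\eta\,\mathbb E_PD.$$
Given the past, $\xi_t$ has mean zero and variance at most $\alpha$. For large $A$, the expected increase is thus at most $K^3/T$.

Together with (7), this bounds (3) by $2K+K^3+CK^9+C\Lambda/\log K=O(\Lambda/\log\Lambda)$. ∎

## 6 An Adversary That Uses Order

Our adversary plays i.i.d. blocks and descends a tree according to the signs of their fluctuations, a device of Ben-David, Pál and Shalev-Shwartz [2]. The work lies in building games in which no exchangeable law can imitate it.

Represent outcomes as points $(x,b)\in[-1,1]\times[0,1]$, and use the same letters for their means under a distribution. For a finite atomless measure $\nu$ on $[-1,1]$, put
$$\Psi_0(x,b)=\int|x-\theta b|\,d\nu(\theta).$$

Consider points $u_\sigma\in[-1,1]$ indexed by sign strings of length at most $J$. We call them a *tree with parameters* $(m_j,e_j)$ if the following holds whenever $|\sigma|=j<J$. Leaves below $\sigma+$ lie to the right of $u_\sigma$, and leaves below $\sigma-$ lie to its left. Moreover, the interval $I$ between $u_\sigma$ and any such leaf satisfies
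$$\nu(I)\ge m_j,\qquad\int_I|\theta-u_\sigma|\,d\nu\le e_j.$$

**Lemma 10.** *Let $\Psi\ge\Psi_0$, and fix such a tree. Suppose each $\sigma$ of length $j<J$ has a distribution $q_\sigma$ with mean $(u_\sigma b_j,b_j)$, at which $\Psi=\Psi_0$, and under which $x-u_\sigma b$ has variance at least $v_j$. If the integers $n_j$ satisfy $n_jv_j\ge1$ and $\sum_jn_j\le T$, then*
$$\mathscr R_T\ge2\sum_{j<J}\Big(\tfrac13m_j\sqrt{n_jv_j}-e_jn_jb_j\Big).$$

*Proof.* By Jensen's inequality, appending a draw from the empirical distribution cannot decrease (1). So assume $\sum_jn_j=T$.

At node $\sigma$, draw $n_j$ outcomes from $q_\sigma$, with sum $(X_j,B_j)$. Append the sign of $\xi_j=X_j-u_\sigma B_j$ to $\sigma$, breaking ties arbitrarily. Let $u$ be the final leaf.

The linear function $L_u(x,b)=\int\mathrm{sgn}(u-\theta)(x-\theta b)\,d\nu$ is at most $\Psi_0$, with equality when $x=ub$. Hence the regret is at least $\sum_j\mathbb E(L_u-L_{u_\sigma})(X_j,B_j)$, and
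$$(L_u-L_{u_\sigma})(X_j,B_j)=2\int_{u_\sigma}^u(X_j-\theta B_j)\,d\nu\ge2m_j|\xi_j|-2e_jB_j.$$
Given the past, $\xi_j$ is a sum of independent centred terms bounded by 2, with total variance $V\ge n_jv_j\ge1$. Thus $\mathbb E\xi_j^4\le7V^2$, and Hölder's inequality gives $\mathbb E|\xi_j|\ge\sqrt V/3$. ∎

## 7 Lower Bounds for Small Alphabets

### 7.1 Four outcomes

In this subsection constants may depend on $\kappa$, but they are uniform for $\kappa\le1/4$. Put
$$\beta=1-2\kappa,\qquad\lambda=2^{-1/\beta},\qquad r=\frac{1+\beta}{2\beta}>1.$$
Let $\nu$ be the Cantor law of $(1-\lambda)\sum_{i\ge0}\pm\lambda^i$, with independent fair signs. Its $i$th generation consists of disjoint intervals of radius $\lambda^i$ and mass $2^{-i}$. Consequently $\nu(I)\le4|I|^\beta$ for every interval $I$.

The outcomes are $(1,0),(-1,0),(0,1),(0,0)$. Let $s$ be the total probability of the first two, and define
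$$\Psi=\sqrt{\Psi_0(x,b)^2+(s^r-b)_+^2}.$$
This is the Euclidean norm of two nonnegative convex Lipschitz functions, so it is convex and Lipschitz. The second term smooths $\Psi_0$ when the noise level $s$ is too high for the given $b$. The next estimate is proved in the Appendix.

**Lemma 11.** *This game satisfies the hypothesis of Lemma 4 with $\phi_p(\tau)=C(\tau^{1-\kappa}+\tau)$.*

Since $\log T\le T^\kappa/\kappa$, it follows that
$$\mathscr R_T^{\rm exch}\le CT^\kappa/\kappa.\tag{9}$$

An adversary who controls the order can visit all noise levels in turn. Let $u_\sigma=(1-\lambda^2)\sum_{i<j}\sigma_i\lambda^{2i}$. This is the centre of the generation-$2j$ interval obtained by repeating each sign twice. Between $u_\sigma$ and any leaf below it lies a whole interval of generation $2j+2$. We thus have a tree with $m_j=4^{-j-1}$ and $e_j=4^{-j}\lambda^{2j}/2$.

Take $J=\lfloor(\beta/8)\log T\rfloor$, $n_j=n=\lfloor T/J\rfloor$, and
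$$s_j=12^{-2\beta}16^jn^{-\beta}\le\tfrac1{16},\qquad b_j=s_j^r=\tfrac1{12}\lambda^{-2j}\sqrt{s_j/n}.$$
Let $q_\sigma$ give the first two outcomes probabilities $(s_j\pm u_\sigma b_j)/2$, and the third probability $b_j$. Then $\Psi=\Psi_0$ at $q_\sigma$, and we may take $v_j=s_j$. Once $n^\kappa\ge12$, Lemma 10 yields
$$\mathscr R_T\ge\tfrac1{12}\sum_{j<J}4^{-j}\sqrt{ns_j}\ge\tfrac1{144}Jn^\kappa\ge cT^\kappa\log^{1-\kappa}T.\tag{10}$$

Combining (10) with Corollary 8 at $T=\lceil m\log m\rceil$ gives $\mathscr R_m^{\rm mix}\ge cm^\kappa$. This completes the proof of Theorem 2.

Taking $\kappa=1/\log\log T$ in (9) and (10) gives $\Gamma_4(T)\ge c\log T/\log\log T$. For $d>4$, duplicate an outcome.

### 7.2 A sparse tree

With fewer outcomes we use a different measure. Let $K$ be a large multiple of 10, and for $|\sigma|=j$ put
$$w_j=K^{-2j-2},\qquad u_\sigma=K\sum_{i<j}\sigma_iw_i.$$
Let $W_\sigma$ and $U_\sigma$ be the intervals centred at $u_\sigma$ with radii $Kw_j/2$ and $2Kw_j$. Then $U_{\sigma-},W_\sigma,U_{\sigma+}$ are disjoint subintervals of $U_\sigma$, in that order. In particular, all the $W_\sigma$ are disjoint.

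For each $\sigma$ of length $j<J$, let $\nu$ have density $\gamma_j\le1$ on $[u_\sigma-w_j,u_\sigma+w_j]$, where $\gamma_{j+1}\le2\gamma_j$. Summing a geometric series gives $\nu(U_\sigma)\le3\gamma_jw_j$. We obtain a tree with $m_j=\gamma_jw_j$ and $e_j=\gamma_jw_j^2$. Indeed, a node's own interval contributes $\gamma_jw_j^2/2$ to the integral, and its descendants contribute at most $12\gamma_jw_j^2/K$.

Let $q_\sigma$ put mass $b_j(1\pm u_\sigma)/2$ on $(\pm1,1)$, and any remaining mass on $(0,0)$. We may take $v_j=b_j/2$. If $n_jb_j=(10w_j)^{-2}$, the conclusion of Lemma 10 implies
$$\mathscr R_T\ge\tfrac1{50}\sum_{j<J}\gamma_j.\tag{11}$$

### 7.3 Two outcomes

Use the outcomes $(\pm1,1)$, so that $b_j=1$, and let $\Psi=\Psi_0$. Take $K\asymp\log\log T$, let $J$ be largest with $w_J\ge T^{-1/2}$, and put $\gamma_j=1/\log(Tw_j^2)$. Then $\sum_jn_j\le T$ and $\gamma_j\asymp1/((J-j)\log K)$. By (11),
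$$\mathscr R_T\ge\frac{c\log J}{\log K}\asymp\frac{\log\log T}{\log\log\log T}.$$

It remains to show that $\mathscr R_T^{\rm exch}=O(1)$. Let $p,q$ have means $x,x'$, let $I$ be the interval between them, and put $\delta=|I|$. Then $\langle y_q-y_p,q-p\rangle=2\delta\nu(I)$ and $\delta^2\le\chi^2(q,p)$.

At most one node has $x\in W_\sigma$. If its depth is $j$, it contributes at most $\gamma_j\min(\delta,2w_j)$ to $\nu(I)$.

Any other node, of depth $i$, can contribute only if $Kw_i\le4\delta$. Take the least $i<J$ satisfying this inequality, if there is one. Then $I$ meets at most one $U_\sigma$ of depth $i$, because distinct ones are at least $Kw_{i-1}$ apart. These nodes therefore contribute at most $3\gamma_iw_i\le12\gamma_i\delta/K$. Also $\delta\le K^3w_i$ and $Tw_i^2\ge K^4$, so $\gamma_i\le3/\log(e+T\delta^2)$.

Lemma 4 now applies with
$$\phi_p(\tau)=C\gamma_j\min(\tau,w_j\sqrt\tau)+\frac{C\tau}{K\log(e+T\tau)},$$
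where the first term is omitted if $x$ lies in no $W_\sigma$. By the table,
$$\Sigma(\phi_p)\le C\gamma_j\log(2+Tw_j^2)+C(\log\log T)/K=O(1).$$
With Theorem 9, this determines the order of $\Gamma_2(T)$.

### 7.4 Three outcomes

Add the outcome $(0,0)$. Take $K\asymp\log T$ and $\gamma_j=1$, and let $J$ be largest with $w_J\ge T^{-1/4}$. Put $n_j=n=\lfloor T/J\rfloor$ and $b_j=(10w_j)^{-2}/n\le1$. We widen the interval of each node once $b$ exceeds the value at which the adversary uses it:
$$\Psi=\sum_{j<J}\sum_{|\sigma|=j}\int_{-w_j}^{w_j}|x-u_\sigma b-vg_j(b)|\,dv,\qquad g_j(b)=b+\frac K4\cdot\frac{(b-b_j)_+^2}b.$$
The function $g_j$ is convex, with $b\le g_j\le Kb/2$, $g_j'\le K/2$ and $g_j''\le K/(2b)$.

With $X=x-u_\sigma b$, a summand equals $X^2/g_j+w_j^2g_j$ when $|X|\le w_jg_j$, and $2w_j|X|$ otherwise. It is jointly convex in $(X,g_j)$ and nondecreasing in $g_j$. So $\Psi$ is convex and $\Psi\ge\Psi_0$.

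At $q_\sigma$ with $|\sigma|=j$, summands of depth at least $j$ have not been widened. Summands of smaller depth are in their linear region. Thus $\Psi=\Psi_0$ there, and (11) gives
$$\mathscr R_T\ge J/50\asymp\log T/\log\log T.$$

We turn to exchangeable laws. For $b>0$, each summand is $C^1$ with gradient $O(w_j)$. Its Hessian is $O(1/g_j(b))$, because $Kw_j\le1$, and it vanishes unless $x/b\in W_\sigma$. At $b=0$ use the subgradient zero.

Let $p$ have mean $(x,b)$. We may assume $b>0$, since otherwise $q\ll p$ forces $q=p$. Let the mean of $q$ be at distance $\delta$ from $(x,b)$. We claim that
$$|\nabla\Psi(q)-\nabla\Psi(p)|\le C\min\Big(\frac\delta b,\frac1{\sqrt{nb}}\Big)+\frac{C\delta}{Kb}.$$
For $\delta>b/2$ this follows from $|\nabla\Psi|\le C/K^2$.

Otherwise, along the segment from $p$ to $q$, the ratio $x/b$ sweeps an interval $I$ of length $O(\delta/b)$. Nodes with $W_\sigma\subset I$ contribute $O(|I|/K)$ in total, and at most two other nodes contribute. If such a node has $b_j\le b/4$, then $g_j\ge cKb$ on the segment, and it contributes $O(\delta/(Kb))$. If $b_j>b/4$, then $w_j\le(nb)^{-1/2}$, and it contributes $O(\min(\delta/b,w_j))$. This proves the claim.

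Since $\delta^2\le2b\chi^2(q,p)$, Lemma 4 applies with $\phi_p(\tau)=C\min(\tau,\sqrt{\tau/n})+C\tau/K$. Hence $\mathscr R_T^{\rm exch}=O(\log\log T)$, which completes the proof of Theorem 1.

## 8 A Few More Remarks

Logarithmic rates transfer without loss. Taking $m=T^2$ in Corollary 8 shows that $\mathscr R_T^{\rm mix}=O(\log T)$ implies $\mathscr R_T=O(\log T)$. At the other end, every game considered here has regret $O(\sqrt T)$. Theorem 2 shows that order can matter at every power of $T$ strictly between these two classical rates.

Two points remain unresolved. For three outcomes our bounds differ by a factor $\log\log T$. We have also not determined how $\Gamma_d(T)$ depends on $d$.

## Appendix

*Proof of Lemma 6.* Fix $q\ll p$. Put $v=q/p-1$ and $\rho=\max q/p$, and choose $k$ with $\rho\le2^k<2\rho$. For $-2^{-k}\le\theta\le1$, the vector $p^\theta=p+\theta(q-p)$ is a distribution.

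The function $g(\theta)=D(p^\theta,y_p)$ is nonnegative, vanishes at zero, and satisfies $g(\theta)-2g(\theta/2)=2G(p,p^\theta)$. Also $g(2^{-k})\le2G(p^{-2^{-k}},p^{2^{-k}})$. Therefore
$$g(1)\le\sum_{i<k}2^{i+1}G(p,p^{2^{-i}})+2^{k+1}G(p^{-2^{-k}},p^{2^{-k}}).$$
We have $h^2(p,p^\theta)\le\mathbb E_p\min(\theta^2v^2,|\theta v|)$. For $v\ge-1$,
$$\sum_{i\ge0}\min(2^{-i}v^2,|v|)\le C\min\big(v^2,|v|\log(2+|v|)\big)\le C\big((1+v)\log(1+v)-v\big).$$
It follows that $D(q,y_p)\le C\gamma(\mathrm{KL}(q\|p)+\rho\varepsilon)$. Substitute $Q$ for $q$ and take expectations, using $\mathbb E\rho\le\sum_{p(z)>0}\mathbb EQ(z)/p(z)\le d$. ∎

*Proof of Lemma 11.* Write $\Psi(p)=M(\zeta)$, where $\zeta=(x,b,s^r)$ and
$$M(x,b,a)=\sqrt{\Psi_0(x,b)^2+(a-b)_+^2}\qquad(a,b\ge0).$$
By symmetry of $\nu$ and Jensen's inequality, $\Psi_0\ge\max(|x|,b/2)$. Hence $M(\zeta)\asymp|\zeta|$.

For $v=(x,b)\ne0$ we have $\nabla\Psi_0(v)=\int\mathrm{sgn}(x-\theta b)(1,-\theta)\,d\nu$. Move $v$ by a distance $\delta\le|v|/10$. A sign can change only where $|x-\theta b|\le2\delta$. Within $[-1,1]$, this set is empty if $b<|v|/3$, and otherwise it has length at most $12\delta/|v|$. So $\nabla\Psi_0$ changes by $O((\delta/|v|)^\beta)$. The same holds for larger $\delta$, since the gradient is bounded.

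Consequently $\Psi_0\nabla\Psi_0$, taken as zero at the origin, changes by $O(|v|^{1-\beta}\delta^\beta+\delta)$. Now
$$M\nabla M=(\Psi_0\nabla\Psi_0,0)+(a-b)_+(0,-1,1).$$
Since $M$ is Lipschitz and comparable to $|\zeta|$, we obtain
$$|\nabla M(\zeta')-\nabla M(\zeta)|\le C\big(|\zeta'-\zeta|/|\zeta|\big)^\beta,$$
with the subgradient zero used at $\zeta'=0$.

Let $q\ll p$, with corresponding values $s'$ and $\zeta'$. If $\zeta=0$ then $q=p$, so assume $\zeta\ne0$. Let $\delta$ be the Euclidean distance between the first three coordinates of $p$ and $q$. The chain rule gives
$$\langle y_q-y_p,q-p\rangle\le C|\zeta|^{-\beta}\delta^{1+\beta}+C|s'^{\,r-1}-s^{r-1}|\,|s'-s|.$$
We have $\delta^2\le(s+b)\chi^2\le2|\zeta|^{1/r}\chi^2$. Since $(1+\beta)/(2r)=\beta$, the first term is at most $C(\chi^2)^{1-\kappa}$. The second term vanishes if $s=0$. Otherwise it is at most $C(s'-s)^2/s\le C\chi^2$. ∎
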